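# Max-Min Fairness Linear Transceiver Design for a Fully Multiplexed MIMO Interference Channel Is Polynomial Time Solvable to Within log₂M + ε Bits per Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Hong and Dai proved that max-min signal to interference plus noise ratio (SINR) transceiver design is polynomial time solvable when every transmitter has one antenna. We extend their theorem to transmitters with any number $M$ of antennas, provided that each sends $M$ streams (full multiplexing). Channels are known and power constraints are individual. We show that the SINR of the weakest eigenmode in the network can be maximized to relative accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. The resulting minimum per-stream rate is within $\log_2M+\epsilon$ bits of the max-min optimum. The case $M=1$ is the earlier theorem. We also prove two matching lower bounds, assuming $\mathrm P\ne\mathrm{NP}$. For every fixed $M\ge2$ and $L>M$ receive antennas, no polynomial time algorithm guarantees a gap below $\log_2M$ bits. With a fixed number $d<\min\{M,L\}$ of streams per user, none guarantees any constant gap.

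**Index Terms:** Approximation, beamforming, complexity, max-min fairness, MIMO interference channel.

## I. Introduction

Transmitters that share a band in a multi-input multi-output (MIMO) network limit each other's rates, so their precoders and receive filters should be chosen jointly. Under max-min fairness, the aim is to make the worst data stream as good as possible. Whether this can be done efficiently depends on the numbers of antennas and streams.

With one antenna per receiver, the problem can be solved through uplink-downlink duality or conic programming [2]–[4]. With one antenna per transmitter (the SIMO case), Liu, Hong and Dai [1, Theorem 3.1] solved it in polynomial time by bisection over semidefinite programs (SDPs). Their method was extended to base station association in [5]. With several antennas at both ends, the known complexity results are negative. NP-hardness holds for single-stream max-min SINR design [6], for max-min rate covariance design [7], and for maximizing the degrees of freedom of interference alignment [8]. The algorithms in [6], [7], [9] converge to stationary points. We know of no earlier polynomial time algorithm with a channel-independent guarantee relative to the global max-min optimum in a $K$-user MIMO interference channel.

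We show that the theorem of [1] extends to every network in which the number $d$ of streams per user equals the number $M$ of transmit antennas. An uplink in which every mobile uses all its layers is an example. When receivers have $L>d$ antennas, we determine the infimum of the rate gaps that polynomial time algorithms can guarantee, assuming $\mathrm P\neq\mathrm{NP}$.

| Streams | Weakest eigenmode SINR | Gap to the max-min per-stream rate |
|---|---|---|
| $d=M=1$ | polynomial time [1] | $0$ [1] |
| $d=M\ge2$ | polynomial time (Theorem 3.1) | $\log_2M$ bits (Theorems 3.1 and 4.1) |
| $d<M$ | NP-hard to approximate within any constant factor (Theorem 4.1) | no constant gap (Theorem 4.1) |

The method of [1] reverses the SINR inequalities and relies on the ordering of scalar powers. We instead show that the original constraints are convex in the *inverse* transmit covariance matrices.

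Several ingredients come from earlier work. The weakest eigenmode criterion [10] and the equalization of streams by a unitary rotation [11] are from single-user design. The convexity we use is a form of the concavity of the parallel sum of matrices [12]. Lemma 4.1 is a simple relative of the combinatorial gap theorem of Barto and Kozik [13], combined with the idea of excluding one possible answer from the theory of membership comparable sets [14]. Encoding a truth value by a choice of antenna follows [7], [8].

## II. Problem Formulation

There are $K$ users, indexed by $\mathcal K=\{1,\dots,K\}$. Each has $M$ transmit antennas, $L$ receive antennas and $d\le M$ independent unit-power streams. Receiver $k$ observes

$$\mathbf y_k=\sum_{j\in\mathcal K}\mathbf H_{kj}\mathbf V_j\mathbf s_j+\mathbf z_k ,$$

where $\mathbf H_{kj}\in\mathbb C^{L\times M}$ is a known channel, $\mathbf V_j=[\mathbf v_{j1},\dots,\mathbf v_{jd}]\in\mathbb C^{M\times d}$ is a precoder, and $\mathbf z_k\sim\mathcal{CN}(\mathbf 0,\sigma_k^2\mathbf I)$. With receive beamformer $\mathbf u_{ki}\ne\mathbf 0$, stream $i$ of user $k$ has

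$$\mathrm{SINR}_{ki}=\frac{|\mathbf u_{ki}^\dagger\mathbf H_{kk}\mathbf v_{ki}|^2}{\sigma_k^2\|\mathbf u_{ki}\|^2+\sum_{(j,l)\ne(k,i)}|\mathbf u_{ki}^\dagger\mathbf H_{kj}\mathbf v_{jl}|^2}.$$

The max-min fairness problem is

$$\gamma^*=\max_{\mathbf u,\mathbf V}\ \min_{k,i}\ \mathrm{SINR}_{ki}\quad\text{s.t.}\quad \operatorname{tr}(\mathbf V_k\mathbf V_k^\dagger)\le P_k,\ k\in\mathcal K. \tag{1}$$

A feasible design has *gap at most $c$* if all its streams satisfy

$$\log_2(1+\mathrm{SINR}_{ki})\ge\log_2(1+\gamma^*)-c.$$

The numbers $\sigma_k^2,P_k>0$ and the real and imaginary parts of the channels are rational. Running time is counted in bit operations.

Write $\mathbf Q_k=\mathbf V_k\mathbf V_k^\dagger$ and

$$\mathbf R_k=\sigma_k^2\mathbf I+\sum_{j\ne k}\mathbf H_{kj}\mathbf Q_j\mathbf H_{kj}^\dagger,\qquad \mathbf G_k=\mathbf H_{kk}^\dagger\mathbf R_k^{-1}\mathbf H_{kk},$$

$$\boldsymbol\Gamma_k=\mathbf V_k^\dagger\mathbf G_k\mathbf V_k,\qquad \mathbf E_k=(\mathbf I+\boldsymbol\Gamma_k)^{-1}.$$

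Linear minimum mean square error (LMMSE) receivers are optimal and give $1+\mathrm{SINR}_{ki}=1/(\mathbf E_k)_{ii}$ [11]. We use them throughout, so a design is specified by $\mathbf V$.

The largest diagonal entry of $\mathbf E_k$ lies between $\operatorname{tr}(\mathbf E_k)/d\ge\lambda_{\max}(\mathbf E_k)/d$ and $\lambda_{\max}(\mathbf E_k)$. Hence

$$1+\lambda_{\min}(\boldsymbol\Gamma_k)\ \le\ 1+\min_i\mathrm{SINR}_{ki}\ \le\ d\,\big(1+\lambda_{\min}(\boldsymbol\Gamma_k)\big). \tag{2}$$

Replacing $\mathbf V_k$ by $\mathbf V_k\boldsymbol\Theta$, with $\boldsymbol\Theta$ unitary, preserves $\mathbf Q_k$ and turns $\mathbf E_k$ into $\boldsymbol\Theta^\dagger\mathbf E_k\boldsymbol\Theta$. Taking for $\boldsymbol\Theta$ an eigenvector matrix of $\mathbf E_k$ times the unitary Fourier matrix makes the diagonal constant. Therefore

$$\frac1{1+\gamma^*}=\min_{\mathbf V\text{ feasible}}\ \max_k\ \frac{\operatorname{tr}\mathbf E_k}{d}. \tag{3}$$

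We also consider the weakest eigenmode problem

$$\lambda^*=\max_{\mathbf V}\ \min_k\ \lambda_{\min}(\boldsymbol\Gamma_k)\quad\text{s.t.}\quad\operatorname{tr}\mathbf Q_k\le P_k,\ k\in\mathcal K. \tag{4}$$

Its objective is the SINR that all streams retain under every unitary rotation of the data. By (2),

$$1+\lambda^*\le1+\gamma^*\le d(1+\lambda^*). \tag{5}$$

For $d=M=1$, problems (1) and (4) both coincide with the problem of [1].

## III. Computational Complexity Analysis

In this section $d=M$. Put $\mathbf H_k=[\mathbf H_{k1},\dots,\mathbf H_{kK}]$. For $\lambda>0$ and Hermitian $M\times M$ matrices $\mathbf X=(\mathbf X_1,\dots,\mathbf X_K)$, define

$$\mathbf S_k(\mathbf X,\lambda)=\sigma_k^{-2}\mathbf H_k^\dagger\mathbf H_k+\operatorname{Diag}(\mathbf X_1,\dots,\mathbf X_{k-1},-\lambda\mathbf X_k,\mathbf X_{k+1},\dots,\mathbf X_K),$$

$$\mathcal X(\lambda)=\{\mathbf X:\ \mathbf X_k\succ\mathbf 0,\ \operatorname{tr}\mathbf X_k^{-1}\le P_k,\ \mathbf S_k(\mathbf X,\lambda)\succeq\mathbf 0,\ k\in\mathcal K\}.$$

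**Proposition 3.1:** A design $\mathbf V$ is feasible for (4) with objective value at least $\lambda>0$ if and only if every $\mathbf V_k$ is invertible and $(\mathbf Q_1^{-1},\dots,\mathbf Q_K^{-1})\in\mathcal X(\lambda)$. The set $\mathcal X(\lambda)$ is convex and compact, and its points satisfy

$$P_k^{-1}\mathbf I\preceq\mathbf X_k\preceq\lambda^{-1}\sigma_k^{-2}\mathbf H_{kk}^\dagger\mathbf H_{kk}. \tag{6}$$

*Proof:* The inequality $\boldsymbol\Gamma_k\succeq\lambda\mathbf I$ forces the square matrix $\mathbf V_k$ to be invertible. It is then equivalent to $\mathbf G_k\succeq\lambda\mathbf X_k$, where $\mathbf X_k=\mathbf Q_k^{-1}$.

Let $\mathbf Z=[\mathbf H_{kj}]_{j\ne k}$ and $\mathbf Y=\operatorname{Diag}(\mathbf X_j)_{j\ne k}$. The principal submatrix of $\mathbf S_k$ on the blocks $j\ne k$ is $\mathbf Y+\sigma_k^{-2}\mathbf Z^\dagger\mathbf Z\succ\mathbf 0$. By the matrix inversion lemma, its Schur complement in $\mathbf S_k$ is

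$$\begin{aligned}&\mathbf H_{kk}^\dagger\Big[\sigma_k^{-2}\mathbf I-\sigma_k^{-4}\mathbf Z(\mathbf Y+\sigma_k^{-2}\mathbf Z^\dagger\mathbf Z)^{-1}\mathbf Z^\dagger\Big]\mathbf H_{kk}-\lambda\mathbf X_k\\&\qquad=\mathbf H_{kk}^\dagger(\sigma_k^2\mathbf I+\mathbf Z\mathbf Y^{-1}\mathbf Z^\dagger)^{-1}\mathbf H_{kk}-\lambda\mathbf X_k=\mathbf G_k-\lambda\mathbf X_k .\end{aligned}$$

This proves the equivalence. Convexity holds because $\mathbf S_k$ is affine in $\mathbf X$ and $\operatorname{tr}\mathbf X_k^{-1}$ is convex. The lower bound in (6) follows from the power constraint, and the upper bound from the $k$th diagonal block of $\mathbf S_k$. These bounds also give compactness. ∎

To obtain a bound in bit operations, we need a feasibility test that does not require an exact SDP solution. The next two lemmas provide one.

**Lemma 3.1:** If $\mathbf X\in\mathcal X(\lambda)$, $\eta>0$, and $\mathbf X_k\preceq\mathbf X_k'\preceq(1+\eta)\mathbf X_k$ for all $k$, then $\mathbf X'\in\mathcal X(\lambda/(1+\eta))$.

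*Proof:* We have $(\mathbf X_k')^{-1}\preceq\mathbf X_k^{-1}$ and $\mathbf S_k(\mathbf X',\lambda/(1+\eta))\succeq\mathbf S_k(\mathbf X,\lambda)$. ∎

**Lemma 3.2:** Given rational $\lambda,\eta>0$, one can in polynomial time either find a rational point of $\mathcal X(\lambda)$ or correctly conclude that $\mathcal X((1+\eta)\lambda)$ is empty.

*Proof:* We use the central-cut ellipsoid method [15, Theorem 3.2.1]. Its input is a closed convex set with a separation oracle, the radius of a ball about the origin that contains the set, and a rational $\nu>0$. In oracle-polynomial time it returns a point accepted by the oracle, or an ellipsoid of volume at most $\nu$ that contains the set.

Identify $\mathbf X$ with its $KM^2$ real coordinates. By (6), $\mathcal X(\lambda)$ lies in the ball of radius $\lambda^{-1}\sum_k\sigma_k^{-2}\operatorname{tr}(\mathbf H_{kk}^\dagger\mathbf H_{kk})$.

There is an exact polynomial time separation oracle. At a rational point, first test $\mathbf X_k-P_k^{-1}\mathbf I\succeq\mathbf 0$ and $\mathbf S_k\succeq\mathbf 0$ by symmetric Gaussian elimination. A failed test gives a rational vector on which the quadratic form is negative, and hence a separating linear inequality. If these tests succeed but $\operatorname{tr}\mathbf X_k^{-1}>P_k$, separate with the gradient $-\mathbf X_k^{-2}$ of this convex function.

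Suppose that $\mathbf X\in\mathcal X((1+\eta)\lambda)$. By Lemma 3.1 and (6), $\mathcal X(\lambda)$ contains every $\mathbf X'$ whose blocks are within spectral distance $\eta/(2\max_kP_k)$ of those of $(1+\eta/2)\mathbf X$. It therefore contains a cube of side $\rho=\eta/(2M\max_kP_k)$. Run the method with $\nu=\rho^{KM^2}/2$. If it returns an ellipsoid, no such $\mathbf X$ exists. ∎

**Theorem 3.1:** Let $d=M$, with $K$, $L$ and $M$ arbitrary. Given a rational $\epsilon\in(0,1)$, one can compute, in time polynomial in the input length and $\log(1/\epsilon)$, a feasible rational design such that

(a) $\min_k\lambda_{\min}(\boldsymbol\Gamma_k)\ge(1-\epsilon)\lambda^*$;

(b) its gap for problem (1) is at most $\log_2M+\epsilon$.

*Proof:* Take $\eta$ to be a power of $1/2$ with $\epsilon/28<\eta\le\epsilon/14$, and run the following algorithm.

> **Algorithm 1: Inverse covariance bisection**
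>
> **S1.** If some $\mathbf H_{kk}$ has rank below $M$, output $\mathbf V=\mathbf 0$ and stop. Otherwise set $\mathbf X_k=(M/P_k)\mathbf I$, evaluate the $\mathbf G_k$ at $\mathbf Q_j=\mathbf X_j^{-1}$, and set
> $$\lambda_\ell=\min_k\frac1{\operatorname{tr}(\mathbf X_k\mathbf G_k^{-1})},\qquad\lambda_u=\min_k\frac{P_k\operatorname{tr}(\mathbf H_{kk}^\dagger\mathbf H_{kk})}{\sigma_k^2}.$$
>
> **S2.** If $\lambda_u\le(1+\eta)\lambda_\ell$, go to **S4**.
>
> **S3.** Apply Lemma 3.2 with $\lambda=(\lambda_\ell+\lambda_u)/2$. If it finds a point, store that point as $\mathbf X$ and set $\lambda_\ell=\lambda$. Otherwise set $\lambda_u=\lambda$. Go to **S2**.
>
> **S4.** Factor $\mathbf X_k^{-1}=\mathbf T_k\mathbf D_k\mathbf T_k^\dagger$, with $\mathbf T_k$ unit lower triangular and $\mathbf D_k$ diagonal. Find a real rational diagonal $\boldsymbol\Delta_k$ with $\mathbf D_k/(1+\eta)\preceq\boldsymbol\Delta_k^2\preceq\mathbf D_k$. Output $\mathbf V_k=\mathbf T_k\boldsymbol\Delta_k$.

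If the algorithm stops in **S1**, then $\lambda^*=0$, and both claims follow from (5). Otherwise it maintains

$$\mathbf X\in\mathcal X(\lambda_\ell),\qquad\lambda^*\le(1+\eta)\lambda_u.$$

Initially, the first property follows from $\lambda_{\max}(\mathbf X_k\mathbf G_k^{-1})\le\operatorname{tr}(\mathbf X_k\mathbf G_k^{-1})$, and the second from (6). Lemma 3.2 preserves both.

Each pass halves $\lambda_u-\lambda_\ell$, and $\lambda_\ell$ never decreases. The initial endpoints are positive rationals of polynomial length. So the number of passes, and the length of every tested $\lambda$, are polynomial in the input length and $\log(1/\epsilon)$. Step **S4** needs only Gaussian elimination and approximate square roots.

On termination $\lambda^*\le(1+\eta)^2\lambda_\ell$ and $\mathbf X_k\preceq(\mathbf V_k\mathbf V_k^\dagger)^{-1}\preceq(1+\eta)\mathbf X_k$. By Lemma 3.1 and Proposition 3.1, the output is feasible and

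$$\min_k\lambda_{\min}(\boldsymbol\Gamma_k)\ge\frac{\lambda^*}{(1+\eta)^3}\ge\frac{\lambda^*}{1+\epsilon/2}.$$

This proves (a). By (2) and (5), every stream satisfies

$$1+\mathrm{SINR}_{ki}\ge\frac{1+\lambda^*}{1+\epsilon/2}\ge\frac{1+\gamma^*}{M(1+\epsilon/2)}.$$

Since $\log_2(1+\epsilon/2)\le\epsilon$, (b) follows. ∎

For $M=1$, Theorem 3.1 gives the polynomial time solvability in [1]. Even in that case the convex formulation covers more, since the proof accommodates the following two changes for every $M$.

- *Further power constraints.* A constraint $\sum_k\operatorname{tr}(\mathbf W_k\mathbf Q_k)\le1$ with $\mathbf W_k\succeq\mathbf 0$ is convex in $\mathbf X$ and is preserved in Lemma 3.1. One only has to scale up the initial $\mathbf X$ to satisfy it. This covers per-antenna and total power limits.
- *Multicast.* If several receivers want the streams of transmitter $k$, each contributes one matrix inequality of the form $\mathbf S_k\succeq\mathbf 0$. Inequality (2) holds at each of them, and the tests and minima in **S1** run over all of them.

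## IV. Optimality of the Gap

We now show that Theorem 3.1 is tight in both its constant and its hypothesis $d=M$. Throughout this section $M$, $L$ and $d$ are fixed, with $d\le M$ and $d<L$, and $\sigma_k^2=1$.

Put $F_k=\operatorname{tr}\boldsymbol\Gamma_k^{-1}$, with $F_k=\infty$ if $\boldsymbol\Gamma_k$ is singular. Call a design *$\theta$-good* if $F_k\le\theta$ for all $k$. This definition does not involve the power budgets.

**Proposition 4.1:** Fix a rational $\theta>1$, with $\theta<M$ if $d=M$. From a 3-CNF formula $\phi$ one can build in polynomial time a network, with channel entries and budgets in a fixed finite set, such that:

(i) if $\phi$ is satisfiable, some 1-good design meets the budgets;

(ii) if $\phi$ is unsatisfiable, no $\theta$-good design meets the budgets.

The proof needs a combinatorial lemma and a gadget. Let $m=M$ if $d=M$, and $m=2$ otherwise, so that $m\ge2$.

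A *query* is a pair $q=(U,f)$, where $U$ is a set of variables of $\phi$ with $1\le|U|<m$, and $f:\{0,1\}^U\to\{1,\dots,m\}$. For an assignment $a$ to a set $W\supseteq U$, write $q(a)=f(a|_U)$.

An *exclusion* is a map $c$ from queries to $\{1,\dots,m\}$. Given $c$, an assignment $a$ to $W$ is *valid* if it satisfies every clause whose variables lie in $W$, and $q(a)\ne c(q)$ for every query with $U\subseteq W$. Restrictions of valid assignments are valid.

**Lemma 4.1:** There is a constant $\tau=\tau(m)$ with the following property. If $\phi$ is unsatisfiable, then for every exclusion some nonempty set of at most $\tau$ variables has no valid assignment.

*Proof:* First, no set $W$ has $m$ valid assignments. Indeed, any $m$ distinct assignments remain distinct on some $U\subseteq W$ with $|U|<m$: add variables one at a time, each separating a pair that still agrees. Some query $q$ on $U$ gives these assignments the values $1,\dots,m$, so one of them receives $c(q)$.

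Let $\tau_0=0$ and $\tau_r=3(\tau_{r-1}+1)$. We prove the following claim by induction on $r$.

*Let $b$ be an assignment to $B$. If $b$ has at most $r$ valid extensions to every $W\supseteq B$ with $|W\setminus B|\le\tau_r$, then it has no valid extension to some such $W$.*

For $r=0$, take $W=B$. Let $r\ge1$ and $y\notin B$. Call $W\supseteq B\cup\{y\}$ *small* if $|W\setminus B|\le\tau_{r-1}+1$. We find a value $v(y)$ and a small set $W_y$ such that no valid extension of $b$ to $W_y$ has $y=v(y)$.

If this is impossible with $v(y)=1$, then every small set has a valid extension with $y=1$. Every small set therefore has at most $r-1$ valid extensions with $y=0$. The induction hypothesis, applied to $b$ extended by $y=0$, gives $W_y$ with $v(y)=0$.

Now extend $b$ to all variables by giving each $y\notin B$ the value $1-v(y)$. The resulting assignment violates some clause. Let $W$ be the union of $B$ and the sets $W_y$ for the variables $y\notin B$ of that clause. Then $|W\setminus B|\le\tau_r$. A valid extension of $b$ to $W$ would give each of these variables the value $1-v(y)$, and so would violate the clause. This proves the claim.

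Apply the claim with $B=\emptyset$ and $r=m-1$, and set $\tau=\tau_{m-1}$. The resulting set is nonempty because the empty assignment is valid. ∎

A *selector* is a subnetwork that receives no outside interference. It has $m$ *outputs*, which are antennas of one of its transmitters, and a gain $\beta$. If that transmitter has covariance $\mathbf Q$, the *level* of output $i$ is $\beta^2Q_{ii}$.

We say that receiver $k$ *hears* output $i$ of transmitter $j$ on antenna $r$ if $\mathbf H_{kj}=\beta\mathbf e_r\mathbf e_i^T$. This adds the level of that output to $(\mathbf R_k)_{rr}$ and changes no other entry. All channel entries that we do not specify are zero.

**Lemma 4.2:** For every $C>0$ there are a selector and a rational $A\ge1$ such that:

(a) for each $i$, the selector has a 1-good design in which output $i$ has level at most $A$;

(b) in every $\theta$-good design of the selector, some output has level greater than $CA$.

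*Proof:* *Case $d=M$.* Take a chain of $n$ users. Every direct channel, and the channel from transmitter $l-1$ to receiver $l$, equals $[\mathbf I_M,\mathbf 0]^T$. The outputs are the $M$ antennas of transmitter $n$, and $\beta=1$. With $\mathbf Q_0=\mathbf 0$, we have $\mathbf G_l^{-1}=\mathbf I+\mathbf Q_{l-1}$, so

$$F_l=\operatorname{tr}\big(\mathbf Q_l^{-1}(\mathbf I+\mathbf Q_{l-1})\big).$$

Fix a rational $\alpha$ with $1<\alpha<M/\theta$. Define $\alpha'>0$ by $1/\alpha+(M-1)/\alpha'=1$, and put $A=n\alpha^n$.

For (a), let $\boldsymbol\Lambda$ be diagonal, with $\alpha$ in position $i$ and $\alpha'$ elsewhere. Set $\mathbf Q_l=\boldsymbol\Lambda(\mathbf I+\mathbf Q_{l-1})$. Then $F_l=\operatorname{tr}\boldsymbol\Lambda^{-1}=1$ and $(\mathbf Q_n)_{ii}=\alpha+\dots+\alpha^n\le A$.

For (b), apply the arithmetic-geometric mean inequality to the eigenvalues of $\mathbf Q_l^{-1}(\mathbf I+\mathbf Q_{l-1})$, which are positive. It gives

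$$\det\mathbf Q_l\ge(M/\theta)^M\det(\mathbf I+\mathbf Q_{l-1})\ge(M/\theta)^M\max\{1,\det\mathbf Q_{l-1}\}.$$

Thus $\det\mathbf Q_n\ge(M/\theta)^{Mn}$. By Hadamard's inequality, some diagonal entry of $\mathbf Q_n$ is at least $(M/\theta)^n$. For large $n$ this exceeds $Cn\alpha^n$.

*Case $d<M$.* Take one user, whose direct channel joins transmit antenna $i$ to receive antenna $i$ with unit gain for $i\le d+1$. The outputs are antennas 1 and 2. Put $A=1$, and take an integer $\beta$ with $\beta^2>2\theta C$.

For (a), send one stream of power $d$ from each antenna in $\{1,\dots,d+1\}\setminus\{i\}$. Then $\boldsymbol\Gamma=d\mathbf I$, and output $i$ has level zero.

For (b), choose a unit vector $\mathbf x\in\mathbb C^d$ such that the $d-1$ entries $3,\dots,d+1$ of $\mathbf V\mathbf x$ vanish. Since $F\le\theta$ implies $\boldsymbol\Gamma\succeq\mathbf I/\theta$,

$$1/\theta\le\mathbf x^\dagger\boldsymbol\Gamma\mathbf x=|(\mathbf V\mathbf x)_1|^2+|(\mathbf V\mathbf x)_2|^2\le Q_{11}+Q_{22}.$$

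So one output has level at least $\beta^2/(2\theta)>C$. ∎

*Proof of Proposition 4.1:*

**Gates.** A *gate* is a user whose direct channel joins transmit antenna $i$ to receive antenna $i$ with unit gain for $i\le d$. Its output is transmit antenna 1, with gain 1 and level $Q_{11}$. There are two kinds.

- A *sum gate* hears outputs of distinct transmitters, with levels $x_1,\dots,x_s$, on receive antenna 1. Put $N=1+\sum_ix_i$.
- In a *minimum gate*, transmit antenna 1 is also joined with unit gain to receive antenna $d+1$, which exists because $L>d$. The gate hears outputs of two distinct transmitters, with levels $x_1$ and $x_2$, on antennas 1 and $d+1$ respectively. Put $N=\big((1+x_1)^{-1}+(1+x_2)^{-1}\big)^{-1}$.

For these two kinds we have, respectively,

$$\max_ix_i\le N\le1+s\max_ix_i,\qquad\tfrac12\min_ix_i\le N\le1+\min_ix_i. \tag{7}$$

In both cases $\mathbf R$ is diagonal, the leading $d\times d$ block of $\mathbf G$ is $\operatorname{Diag}(1/N,1,\dots,1)$, and the rest of $\mathbf G$ is zero. Let $\mathbf Q'$ be the leading $d\times d$ block of $\mathbf Q$. If $F$ is finite, then

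$$F=N(\mathbf Q'^{-1})_{11}+\sum_{i=2}^d(\mathbf Q'^{-1})_{ii}\ge N/Q_{11}.$$

So in a $\theta$-good design the level of a gate is at least $N/\theta$. Conversely, the *standard design* $\mathbf Q'=d\operatorname{Diag}(N,1,\dots,1)$, with the other antennas silent, has $F=1$, level $dN$ and total power $dN+d(d-1)$.

**The network.** Create one selector for each query. For each nonempty set $W$ of at most $\tau$ variables, let $\mathcal A_W$ be the set of assignments to $W$ that satisfy the clauses inside $W$. If some $\mathcal A_W$ is empty, then $\phi$ is unsatisfiable and we output a single user with zero channel.

Otherwise, for each $a\in\mathcal A_W$, create a sum gate that hears output $q(a)$ of selector $q$ for every query $q=(U,f)$ with $U\subseteq W$. Make these gates the leaves of a balanced binary tree whose internal nodes are minimum gates, each hearing its two children. Call the top gate the *root of $W$*.

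Each leaf-to-root path has at most $h=\tau+1$ gates. Each sum gate has at most $s$ inputs, where $s$ depends only on $m$. Put

$$C_1=(s+1)(2d)^h,\qquad C_2=C_1+d^2,\qquad C=(2\theta)^hC_2 .$$

Use the selectors of Lemma 4.2 for this $C$, and give every root the budget $C_2A$.

Consider the designs in which each selector uses one of its $m$ designs from Lemma 4.2(a) and each gate uses its standard design. The numbers of inputs and the depths are bounded, so all powers in these designs are bounded by a constant independent of $\phi$. Give this constant as the budget to all users other than roots. The network has polynomial size, and its data lie in a fixed finite set.

**Satisfiable case.** Let $a^*$ satisfy $\phi$. In selector $q$, use the design in which output $q(a^*)$ has level at most $A$. Use standard designs in the gates. The resulting design is 1-good.

For each $W$, all inputs of the leaf $a^*|_W$ have level at most $A$. By (7), this leaf has level at most $d(s+1)A$. Each minimum gate on the path to the root multiplies this bound by at most $2d$. The root therefore has level at most $C_1A$ and total power at most $C_2A$. All budgets are met.

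**Unsatisfiable case.** Consider any $\theta$-good design. By Lemma 4.2(b), each selector $q$ has an output $c(q)$ of level greater than $CA$. Apply Lemma 4.1 to this exclusion, and let $W$ be the resulting set.

Every $a\in\mathcal A_W$ has $q(a)=c(q)$ for some query on a subset of $W$. So every leaf of the tree of $W$ hears a level greater than $CA$. By (7) and the bound $Q_{11}\ge N/\theta$, the root has level greater than $CA/(2\theta)^h=C_2A$. This violates its budget. ∎

**Theorem 4.1:** Fix $M$, $L$ and $d$ with $d\le M$ and $d<L$. Fix a rational $g>1$, with $g<M$ if $d=M$. There is a constant $\gamma_0>0$ such that it is strongly NP-hard to distinguish instances with $\gamma^*\ge\gamma_0$ from instances with $1+\gamma^*<(1+\gamma_0)/g$. Consequently, unless $\mathrm P=\mathrm{NP}$:

(a) if $2\le d=M<L$, no polynomial time algorithm for (1) guarantees a constant gap smaller than $\log_2M$;

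(b) if $d<\min\{M,L\}$, no polynomial time algorithm guarantees any constant gap for (1), or any constant approximation factor for (4).

*Proof:* Choose a rational $\theta>g$, with $\theta<M$ if $d=M$, and an integer $\mu$ with $\mu^2(\theta-g)>g\theta$. Take the network of Proposition 4.1 and multiply every direct channel by $\mu$. This leaves $\mathbf R_k$ unchanged and multiplies $\boldsymbol\Gamma_k$ by $\mu^2$. Below, $\boldsymbol\Gamma_k$ and $F_k$ refer to the unscaled network, so that $\mathbf E_k=(\mathbf I+\mu^2\boldsymbol\Gamma_k)^{-1}$. Put $1+\gamma_0=d\mu^2$.

If $\phi$ is satisfiable, a feasible 1-good design has $\operatorname{tr}\mathbf E_k\le F_k/\mu^2\le1/\mu^2$ for all $k$. By (3), $\gamma^*\ge\gamma_0$.

If $\phi$ is unsatisfiable, every feasible design has $F_k>\theta$ for some $k$. The function $\psi(x)=x/(1+x)$, with $\psi(\infty)=1$, is increasing and subadditive. Hence, for that $k$,

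$$\operatorname{tr}\mathbf E_k=\sum_i\psi\Big(\frac1{\mu^2\lambda_i(\boldsymbol\Gamma_k)}\Big)\ge\psi\Big(\frac{F_k}{\mu^2}\Big)>\frac{\theta}{\mu^2+\theta}.$$

By (3) and the choice of $\mu$,

$$1+\gamma^*\le\frac{d(\mu^2+\theta)}{\theta}<\frac{d\mu^2}{g}=\frac{1+\gamma_0}{g}.$$

All data lie in a fixed finite set, so the hardness is strong.

Evaluating a design with gap at most $\log_2g$ would distinguish the two cases. This gives the claims about (1). Finally, by (2) and (5), a design that approximates (4) within a factor $\kappa\ge1$ has gap at most $\log_2(\kappa d)$. This gives the claim about (4). ∎

## V. Conclusion

The polynomial time solvability of the SIMO max-min problem is the one-antenna case of a property of fully multiplexed MIMO networks. In these networks, weakest eigenmode SINR constraints are convex in the inverse transmit covariances. Bisection therefore solves the weakest eigenmode problem to any accuracy and comes within $\log_2M+\epsilon$ bits of the max-min per-stream rate. For $L>M\ge2$, the constant $\log_2M$ is optimal unless $\mathrm P=\mathrm{NP}$. Under the same assumption, no constant gap is achievable when $d<\min\{M,L\}$.

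The rate guarantee is additive, so it is informative only when $1+\gamma^*>M$. Our lower bounds use a spare receive antenna, and they leave open the best gap when $d=L\ge2$.
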